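# A short proof of the invariance gain in random features and kernel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Misiakiewicz and Montanari showed that averaging random features over a group of degeneracy $\alpha\le 1$ reduces the sample size and the width needed to learn an invariant target by a factor $d^\alpha$. We give a short, self-contained proof of their theorem.

The covariates are uniform on the sphere or the hypercube in dimension $d$. The sample size $n\to\infty$ and the width $N$ have different orders of magnitude, and the smaller lies between $d^{\ell-\alpha+\delta}$ and $d^{\ell+1-\alpha-\delta}$. The activation has nonzero Hermite coefficients in degrees $0,\dots,\ell$ and in some higher degree. For a small or zero ridge penalty, ridge regression then returns the degree-$\ell$ projection of the target, with an error that is negligible relative to the target's $L^{2+\eta}$ norm and the noise level.

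The proof uses neither decoupling nor a matrix concentration inequality. On the hypercube the activation must be a polynomial, as in the original theorem. On the sphere it need only be square integrable for the Gaussian measure, for every group of degeneracy at most one.

## 1 Introduction

Suppose we observe i.i.d. pairs $(x_i,y_i)_{i\le n}$, with $x_i$ uniform on $\mathcal A_d\in\{\mathbb S^{d-1}(\sqrt d),\{-1,1\}^d\}$ and
$$y_i=f_d(x_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid x_i]\le\tau^2 .$$
The target $f_d$ is known to be invariant under a closed subgroup $\mathcal G_d\subseteq \mathcal O(d)$ that preserves $\mathcal A_d$. How much is gained by building this symmetry into the predictor? Mei, Misiakiewicz and Montanari [MMM21] answered this question for two models. Let $\pi$ be the Haar probability measure on $\mathcal G_d$, let $\sigma:\mathbb R\to\mathbb R$ be an activation, and set
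$$\bar\sigma(x,w)=\int\sigma\big(\langle w,gx\rangle/\sqrt d\big)\,\pi(dg).$$

*Invariant random feature models.* The predictor is $\sum_{j\le N}a_j\bar\sigma(\cdot,w_j)$. The weights $w_j$ are i.i.d. uniform on $\mathcal A_d$ and independent of the data, and only $a$ is trained.

*Invariant kernel machines.* The predictor lies in the Hilbert space of the kernel $H_{\rm inv}(x,x')=\mathbb E_w[\bar\sigma(x,w)\bar\sigma(x',w)]$.

The gain is determined by the proportion of polynomials that are invariant. Let $V_k\subset L^2(\mathcal A_d)$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree. Let $B_k=\dim V_k$, and let $D_k$ be the dimension of the invariant subspace of $V_k$.

**Definition 1** ([MMM21]). The sequence $\mathcal G_d$ has *degeneracy* $\alpha$ if $B_k/D_k\asymp d^\alpha$ for each fixed integer $k\ge\alpha$.

For $\alpha\le1$, and under the conditions stated in Section 3, the test error is the distance from $f_d$ to the polynomials of degree $\ell$ when $d^{\ell-\alpha}\ll\min(n,N)\ll d^{\ell+1-\alpha}$. The original proof checks the hypotheses of a general theorem from [MMM22]. That theorem rests on a long analysis of the singular value decomposition of the feature matrix.

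Our proof is direct and has three parts.

- **The smaller sample.** Evaluate the high-degree part of the kernel on the data or on the weights, whichever are fewer. The resulting matrix is close to a multiple of the identity. A single Schur complement controls its off-diagonal part.
- **The larger sample.** The only uniform estimate needed here is a *lower* bound on empirical norms, which follows by truncation. This is why higher moments and derivatives of $\sigma$ play no role.
- **The regression.** If $N\ll n$, we compare the estimator with one explicit competitor. If $n\ll N$, we adjoin the test point to the sample and use exchangeability.

Sections 3 and 4 state the results, and Appendices A–D prove them. The outside results we use are classical and are listed in Appendix E. No result of [MMM21] or [MMM22] is used in the proofs.

### 1.1 Related literature

**Invariant function estimation.** The models, the notion of degeneracy and the main theorem are due to [MMM21]. We also take from that paper the expansion in invariant polynomials, and the idea of controlling the kernel diagonal by a Poincaré inequality and hypercontractivity. Its theorem requires a polynomial activation, except for the cyclic group on the sphere, where smoothness and growth conditions suffice. It leaves weaker conditions for general groups as an open question. Theorem 1 supplies them on the sphere.

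**Random features and kernel methods.** The splitting of a kernel into a low-degree part and a nearly scalar remainder comes from [EK10, GMMM21, MMM22]. So does the use of the Frobenius norm for very high degrees. Intermediate degrees are treated by the moment method in [GMMM21], and by decoupling and matrix concentration in [MMM22]. The latter approach is streamlined in [KRM25]. Finer risk formulas are known for non-invariant features on the sphere [HLM24], and under concentration assumptions on the eigenfunctions [DLM24].

**Random matrices and leave-one-out arguments.** The soft spectral edge in Lemma 3 is the device of [BSS12, SV13]. Those papers follow it along rank-one updates, whereas we compare a matrix with its principal minors. It is known that lower bounds on sample covariances need few moments [KM15, Oli16, Yas14], and Proposition 2 is an instance of this. The leave-one-out identity for ridge regression is classical. Exchangeability is used to simplify the analysis of ridge regression in [MR22], and leave-one-out errors of random features are studied in [WZ23].

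## 2 Examples

**Example 1** (No symmetry). The trivial group has degeneracy $0$. It gives the standard random features model, so the standard and invariant statements are proved together.

**Example 2** (Translations). Cyclic shifts of one- or two-dimensional images, and translations of band-limited signals, have degeneracy $1$ [MMM21].

## 3 Invariant random feature models

Random features ridge regression (RFRR) returns $\hat f=\sum_j\hat a_j\bar\sigma(\cdot,w_j)$, where
$$\hat a\in\arg\min_{a\in\mathbb R^N}\Big\{\sum_{i\le n}\Big(y_i-\sum_{j\le N}a_j\bar\sigma(x_i,w_j)\Big)^2+\frac{N\lambda}{d^\alpha}|a|^2\Big\}.$$
For $\lambda=0$ we take the minimizer of least norm.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(\mathcal A_d)$ norm, and $\|\cdot\|=\|\cdot\|_2$. The projector onto polynomials of degree at most $k$ is $\mathsf P_{\le k}$, and $\mathsf P_{>k}=I-\mathsf P_{\le k}$. All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one.

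**Assumption 1** (Conditions on $\sigma$ at level $\ell$). Let $G\sim\mathsf N(0,1)$ and $\mu_k=\mathbb E[\sigma(G)\mathrm{He}_k(G)]$.

- (a) On the sphere, $\sigma$ is Borel and $\mathbb E\sigma(G)^2<\infty$. On the hypercube, $\sigma$ is a polynomial.
- (b) $\mu_k\neq0$ for $0\le k\le\ell$.
- (c) $\mu_k\ne0$ for some $k>\ell$.

**Theorem 1** (Test error of invariant RFRR). *Let $\mathcal G_d$ have degeneracy $\alpha\in[0,1]$. Fix an integer $\ell\ge0$ and $\delta,\eta>0$, and let $\sigma$ satisfy Assumption 1. Suppose that $n\to\infty$ and*
$$d^{\ell-\alpha+\delta}\le\min(n,N)\le d^{\ell+1-\alpha-\delta},\qquad \max(N/n,\,n/N)\to\infty,\qquad 0\le\lambda=o(nd^{\alpha-\ell}).$$
*Then, for every sequence of invariant functions $f_d\in L^{2+\eta}(\mathcal A_d)$,*
$$\|\hat f-\mathsf P_{\le\ell}f_d\|^2=o_{\mathbb P}(1)\,\big(\|f_d\|_{2+\eta}^2+\tau^2\big).\tag{1}$$
*Consequently,*
$$\|f_d-\hat f\|^2=\|\mathsf P_{>\ell}f_d\|^2+o_{\mathbb P}(1)\,\big(\|f_d\|_{2+\eta}^2+\tau^2\big).\tag{2}$$

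**Remark 3.1.** Theorem 1 contains both regimes of [MMM21, Theorem 1]. The activation hypotheses there imply Assumption 1. That theorem assumes either $N\ge nd^\delta$ with $\lambda=O(1)$, or $n\ge Nd^\delta$ with $\lambda=O(n/N)$. In both cases $\lambda=O(nd^{\alpha-\ell-\delta})$.

The poster version of [MMM21] prints the range of $\lambda$ as $O(1\vee N/n)$. This should read $O(1\vee n/N)$, as in the full paper: comparison with $a=0$ shows that $\hat f$ shrinks to zero once $\lambda\gg nd^\alpha$.

**Remark 3.2.** The condition $n\to\infty$ follows from the others unless $\ell=0<\alpha$ and $N\gg n$. In that case it is necessary, and must also be read into the original statement. Indeed, boundedly many labels with Gaussian noise cannot reliably distinguish $f_d=1$ from $f_d=-1$.

## 4 Invariant kernel machines

Kernel ridge regression (KRR) minimizes $\sum_i(y_i-h(x_i))^2+\lambda d^{-\alpha}\|h\|_{\mathcal H}^2$ over the Hilbert space $\mathcal H$ of $H_{\rm inv}$. For $\lambda=0$ we again take the minimizer of least norm.

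**Theorem 2** (Test error of invariant KRR). *Under the hypotheses of Theorem 1 with $N=\infty$, the KRR estimator satisfies (1) and (2).*

## Appendix A. Proof of Theorem 1

Equation (2) follows from (1) by expanding the square. The estimator is linear in the labels, so we may assume $\|f_d\|_{2+\eta}^2+\tau^2=1$. By passing to subsequences, we may assume that $n/N\to\infty$ or $N/n\to\infty$. Put
$$f_\le=\mathsf P_{\le\ell}f_d,\qquad f_>=f_d-f_\le,\qquad r_i=y_i-f_\le(x_i)=f_>(x_i)+\varepsilon_i .$$
We must show that $\|\hat f-f_\le\|=o_{\mathbb P}(1)$.

Constants $c,C>0$ do not depend on $d$. The letter $m$ denotes an integer with
$$d^{\ell-\alpha+\delta}\le m\le 2d^{\ell+1-\alpha-\delta};$$
it will be $N$ or $n+1$. Note that $\ell+1>\alpha$, because $\min(n,N)\ge1$.

### A.1 Spectral decomposition

Let $Y_k(x)\in\mathbb R^{D_k}$ list an orthonormal basis of the invariant subspace of $V_k$. Averaging over $\mathcal G_d$ is the orthogonal projection onto invariant functions, and it preserves $V_k$. Averaging the reproducing kernel of $V_k$, given in (E1), therefore yields
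$$\langle Y_k(x),Y_k(z)\rangle=B_k\int Q_k(\langle z,gx\rangle/d)\,\pi(dg),\qquad \bar\sigma(\cdot,z)=\sum_k\xi_k\langle Y_k(\cdot),Y_k(z)\rangle .\tag{3}$$
Set $F_k(x)=|Y_k(x)|^2$, so that $\mathbb EF_k=D_k$. On the sphere, (E3) and the formula for $Q_2$ give
$$F_k(x)/B_k\le F_2(x)/B_2+3/d\qquad\text{for all }k\ge2.\tag{4}$$

Put $\beta_k=\xi_k^2B_k$. By (E2), $\beta_k\to\mu_k^2/k!$ and $\sum_k\beta_k=O(1)$. We claim that
$$\kappa:=\sum_{k>\ell}\xi_k^2D_k=\sum_{k>\ell}\beta_k\frac{D_k}{B_k}\asymp d^{-\alpha}.$$
The lower bound follows from Assumption 1(c). For the upper bound, we use $D_k/B_k\le Cd^{-\alpha}$ uniformly over the $k\ge1$ that contribute. On the sphere this follows from Definition 1 and the expectation of (4). On the hypercube only boundedly many $k$ contribute.

Normalize the model by
$$\phi=\bar\sigma/\sqrt\kappa,\qquad \nu_k=\xi_k/\sqrt\kappa,\qquad \gamma=\lambda/(d^\alpha\kappa)\asymp\lambda.$$
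After rescaling the coefficients, $\hat f=\sum_j\hat a_j\phi(\cdot,w_j)$ and the penalty is $N\gamma|a|^2$. The function $\phi$ is symmetric in its arguments. For each fixed $L\ge\ell$, (E1) and Assumption 1(b) give
$$\sum_{k>\ell}\nu_k^2D_k=1,\qquad \nu_*^2:=\min_{k\le\ell}\nu_k^2\ge cd^{\alpha-\ell},\qquad \sup_{k>L}\nu_k^2\le Cd^{\alpha-L-1}.\tag{5}$$
In particular,
$$m\nu_*^2\to\infty,\qquad m\sup_{k>\ell}\nu_k^2\to0,\qquad \gamma=o(n\nu_*^2).\tag{6}$$

Let $\mathcal P$ be the space of invariant polynomials of degree at most $\ell$. It contains $f_\le$ and has orthonormal basis $\psi=(Y_0,\dots,Y_\ell)$. Its dimension $D$ equals $1$ if $\ell=0$, and is $O(d^{\ell-\alpha})=o(m)$ otherwise. Let $\Lambda$ be the diagonal matrix with entry $\nu_k$ on the block $Y_k$. Then $\mathsf P_{\le\ell}\phi(\cdot,z)=\psi(\cdot)^{\mathsf T}\Lambda\psi(z)$.

### A.2 Three propositions

Let $z_1,z_2,\dots$ be i.i.d. uniform on $\mathcal A_d$. Let $\mathbf H_{>L}^{(M)}$ be the Gram matrix of the functions $\mathsf P_{>L}\phi(\cdot,z_i)$, $i\le M$. Its entries are $H_{>L}(z_i,z_j)$, where
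$$H_{>L}(x,z)=\sum_{k>L}\nu_k^2\langle Y_k(x),Y_k(z)\rangle.$$
Write $\mathbf H=\mathbf H^{(m)}_{>\ell}$, and let $\Psi$ be the $m\times D$ matrix with rows $\psi(z_i)^{\mathsf T}$.

**Proposition 1** (Kernel matrices).

- (a) *For every $\epsilon>0$ there is a fixed $L\ge\ell$ such that $\mathbb E\|\mathbf H^{(M)}_{>L}\|_{\rm op}\le\epsilon+o(M/m)$ for every sequence $M\ge m$.*
- (b) *$\|\mathbf H-I\|_{\rm op}=o_{\mathbb P}(1)$.*

**Proposition 2** (Empirical norms). *Let $\mathcal S=\mathcal P+\mathrm{span}\{\phi(\cdot,z_i):i\le m\}$. Let $z'_1,\dots,z'_M$ be a second, independent uniform sample with $M/m\to\infty$. Write $\|h\|_{(M)}^2=M^{-1}\sum_jh(z_j')^2$.*

- (a) *$\|h\|_{(M)}^2\ge(1-o_{\mathbb P}(1))\|h\|^2$ uniformly over $h\in\mathcal S$.*
- (b) *If $h\in\mathcal S$ and $(h,z_1,\dots,z_m)$ is independent of the second sample, then $\|h\|_{(M)}^2=(1+o_{\mathbb P}(1))\|h\|^2$.*
- (c) *$\Psi^{\mathsf T}\Psi\succeq (m/2)I$ w.h.p.*

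In the next statement, $\|\cdot\|_{(n)}$ is the empirical norm on $x_1,\dots,x_n$. We also use it for vectors in $\mathbb R^n$, and identify a function with its vector of values.

**Proposition 3** (Residuals). *Let $\mathcal T\subset L^2$ be a random subspace, independent of the data, of dimension at most $k_d=o(n)$. Suppose that $\|\mathsf P_{\mathcal T}f_>\|=o_{\mathbb P}(1)$, and that w.h.p. $\|h\|_{(n)}^2\ge\|h\|^2/2$ on $\mathcal T$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the vectors of values of $\mathcal T$. Then $\|\Pi r\|_{(n)}=o_{\mathbb P}(1)$.*

These propositions are proved in Appendices C and D.

### A.3 The underparametrized regime

Suppose $n/N\to\infty$. Take $m=N$ and $z_j=w_j$, and let the covariates be the second sample.

We first apply Proposition 3 to $\mathcal T=\mathcal S$. Its dimension is at most $D+N=o(n)$, and Proposition 2(a) gives the lower bound on empirical norms. Put $v_j=\langle f_d,\mathsf P_{>\ell}\phi(\cdot,w_j)\rangle_{L^2}$. By (3) and (6),
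$$\mathbb E|v|^2\le N\sup_{k>\ell}\nu_k^2\to0.$$
Proposition 1(b) then gives $\|\mathsf P_{\mathcal S}f_>\|^2=v^{\mathsf T}\mathbf H^{-1}v=o_{\mathbb P}(1)$. Hence $\|\Pi r\|_{(n)}=o_{\mathbb P}(1)$.

Next, write $f_\le=\theta^{\mathsf T}\psi$ with $|\theta|\le1$. On the event of Proposition 2(c), define
$$a^*=\Psi(\Psi^{\mathsf T}\Psi)^{-1}\Lambda^{-1}\theta,\qquad h^*=\sum_ja_j^*\phi(\cdot,w_j).$$
Then $\mathsf P_{\le\ell}h^*=f_\le$ and $|a^*|^2\le2/(N\nu_*^2)\to0$. Therefore
$$\mathbb E\big[\|h^*-f_\le\|_{(n)}^2\,\big|\,w_1,\dots,w_N\big]=a^{*\mathsf T}\mathbf Ha^*=o_{\mathbb P}(1),\qquad \frac{N\gamma}n|a^*|^2\le\frac{2\gamma}{n\nu_*^2}\to0 .$$

Both $\hat f$ and $h^*$ lie in $\mathcal S$. Optimality of $\hat a$ and Pythagoras' theorem give
$$\|\Pi y-\hat f\|_{(n)}^2\le\|\Pi y-h^*\|_{(n)}^2+(N\gamma/n)|a^*|^2.$$
Since $\Pi y=f_\le+\Pi r$, it follows that
$$\|\hat f-f_\le\|_{(n)}\le2\|\Pi r\|_{(n)}+\|h^*-f_\le\|_{(n)}+\sqrt{N\gamma/n}\,|a^*|=o_{\mathbb P}(1).$$
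Proposition 2(a) turns this into $\|\hat f-f_\le\|=o_{\mathbb P}(1)$. ∎

### A.4 The overparametrized regime

Suppose $N/n\to\infty$. Adjoin an independent test pair $(x_0,y_0)$ to the data. Take $m=n+1$, let $x_0,\dots,x_n$ be the points $z_i$, and let the weights be the second sample. Vectors such as $y$ and $r$ are now indexed by $0,\dots,n$. Define
$$K_{ii'}=\frac1N\sum_{j\le N}\phi(x_i,w_j)\phi(x_{i'},w_j),\qquad J=\frac{K+\gamma I}{1+\gamma}.$$
Let $\Pi$ be the orthogonal projector onto the range of $\Psi$, and let $\Pi^\perp=I-\Pi$. We set $J^{-1}=0$ if $J$ is singular.

**Step 1: $J^{-1}$ acts on a given vector like $\Pi^\perp$.** For $u\in\mathbb R^m$, put $h_u=\sum_iu_i\phi(\cdot,x_i)\in\mathcal S$. Then
$$u^{\mathsf T}Ku=\|h_u\|_{(N)}^2,\qquad \|h_u\|^2=|\Lambda\Psi^{\mathsf T}u|^2+u^{\mathsf T}\mathbf Hu .\tag{7}$$
By Proposition 2(c), w.h.p. $|\Lambda\Psi^{\mathsf T}u|^2\ge\frac12m\nu_*^2|\Pi u|^2$ for all $u$. Propositions 1(b) and 2(a) now give
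$$J\succeq(1-o_{\mathbb P}(1))(I+\omega\Pi),\qquad \omega=\frac{m\nu_*^2}{2(1+\gamma)}.$$
By (6), $\omega\to\infty$. Hence
$$J\succeq I/2\ \text{ w.h.p.},\qquad J^{-1}\preceq\Pi^\perp+o_{\mathbb P}(1)I.\tag{8}$$

Let $v\in\mathbb R^m$ be any function of the pairs $(x_i,y_i)_{0\le i\le n}$, and put $u=\Pi^\perp v$. Then $\Psi^{\mathsf T}u=0$, and $u$ does not depend on the weights. So (7) and Propositions 1(b) and 2(b) give $u^{\mathsf T}Ju=(1+o_{\mathbb P}(1))|u|^2$. Since $u^{\mathsf T}v=|u|^2$, (8) yields, w.h.p.,
$$\tfrac12|J^{-1}v-u|^2\le(J^{-1}v-u)^{\mathsf T}J(J^{-1}v-u)=v^{\mathsf T}J^{-1}v-2|u|^2+u^{\mathsf T}Ju\le o_{\mathbb P}(1)|v|^2.$$
Thus
$$|J^{-1}v-\Pi^\perp v|=o_{\mathbb P}(1)\,|v|.\tag{9}$$

**Step 2: the prediction at the test point.** Let $K'$ and $y'$ be the restrictions of $K$ and $y$ to the training indices, and put $b=(K'+\gamma I)^{-1}y'$. The ridge solution is
$$\hat a_j=\frac1N\sum_{i\ge1}b_i\phi(x_i,w_j),\qquad\text{so that}\qquad \hat f(x_0)=\sum_{i\ge1}K_{0i}b_i.$$
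Block inversion gives the leave-one-out identity
$$y_0-\hat f(x_0)=(J^{-1}y)_0\big/(J^{-1})_{00}.\tag{10}$$

For the denominator, exchangeability gives $\mathbb E\Pi_{00}\le D/m\to0$. Applying (9) to the coordinate vector $v=e_0$ shows that $(J^{-1})_{00}=1+o_{\mathbb P}(1)$.

For the numerator, note that $|y|^2=O_{\mathbb P}(m)$ and $\Pi^\perp y=r-\Pi r$. Proposition 3, applied to $\mathcal T=\mathcal P$ and the $m$ pairs, gives $|\Pi r|^2=o_{\mathbb P}(m)$. Its hypotheses hold by Proposition 2(c) and because $f_>\perp\mathcal P$. By (9), the vector $\zeta=J^{-1}y-r$ satisfies $|\zeta|^2=o_{\mathbb P}(m)$. Its coordinates are exchangeable, so
$$\mathbb E\min(1,\zeta_0^2)\le\mathbb E\min(1,|\zeta|^2/m)\to0.$$

Since $r_0=O_{\mathbb P}(1)$, (10) becomes $y_0-\hat f(x_0)=r_0+o_{\mathbb P}(1)$. Equivalently,
$$\hat f(x_0)-f_\le(x_0)=o_{\mathbb P}(1).\tag{11}$$

**Step 3: from one point to $L^2$.** By (8), $K'+\gamma I\succeq I/2$ w.h.p. Hence
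$$N|\hat a|^2=b^{\mathsf T}K'b\le y'^{\mathsf T}(K'+\gamma I)^{-1}y'\le2|y'|^2=O_{\mathbb P}(n).$$
Apply Proposition 1(a) to the $N$ weights, with $\epsilon=1$. For the resulting fixed $L$,
$$\|\mathsf P_{>L}\hat f\|^2\le\|\mathbf H_{>L}^{(N)}\|_{\rm op}\,|\hat a|^2=o_{\mathbb P}(N/n)\,O_{\mathbb P}(n/N)=o_{\mathbb P}(1).\tag{12}$$

The polynomial $p=\mathsf P_{\le L}\hat f-f_\le$ is independent of $x_0$. By (11) and (12), $p(x_0)=o_{\mathbb P}(1)$. By (E4) and the Paley–Zygmund inequality, for every $t>0$,
$$\mathbb P(|p(x_0)|\ge t/2)\ge c_L\,\mathbb P(\|p\|\ge t).$$
Thus $\|p\|=o_{\mathbb P}(1)$. Together with (12), this proves (1). ∎

## Appendix B. Proof of Theorem 2

Repeat Section A.4 with $K_{ii'}=H_{\rm inv}(x_i,x_{i'})/\kappa$. Now $u^{\mathsf T}Ku=\|h_u\|^2$ exactly, so Steps 1 and 2 hold without Proposition 2(a) and (b). The estimator is $\hat f=\kappa^{-1}\sum_{i\ge1}b_iH_{\rm inv}(\cdot,x_i)$, and $|b|\le2|y'|$ w.h.p. In place of (12), we have
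$$\|\mathsf P_{>\ell}\hat f\|^2=\sum_{k>\ell}\nu_k^4\Big|\sum_ib_iY_k(x_i)\Big|^2\le\sup_{k>\ell}\nu_k^2\cdot\|\mathbf H\|_{\rm op}|b|^2=o_{\mathbb P}(1)$$
by (6). The rest of Step 3 applies with $L=\ell$. ∎

## Appendix C. Concentration of kernel matrices

### C.1 Diagonal elements

**Lemma 2.** *For each fixed integer $k>\alpha$ and each sequence $M\ge m$,*
$$\mathbb E\max_{i\le M}|F_k(z_i)/D_k-1|=o(M/m).$$

*Proof.* Put $X=F_k/D_k-1$. It suffices to prove $\|X\|\le Cd^{-2c}$ for some $c>0$. Indeed, $|X|\le d^{-c}+d^{c(q-1)}|X|^q$ for $q\ge1$. By (E4), the expected maximum is then at most $d^{-c}+C_qMd^{-cq}$, and we can take $q$ large.

*Case $k=1$.* Here $\alpha<1$. The matrix $\bar g=\int g\,\pi(dg)$ is an orthogonal projector, and $F_1(x)=|\bar gx|^2$ by (3). This function is convex, and $|\nabla F_1|^2=4F_1$. So (E5) gives $\|X\|^2\le8/D_1\le Cd^{\alpha-1}$.

*Case $k=2$.* For $x\in\mathbb R^d$, set
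$$\Sigma(x)=\int(gx)(gx)^{\mathsf T}\pi(dg),\qquad \Theta(x)=\int\langle x,gx\rangle^2\pi(dg)=x^{\mathsf T}\Sigma(x)x=\|\Sigma(x)\|_F^2.$$
The function $\Theta$ is convex. To see this, note that $\sqrt\Theta$ is the supremum of the convex functions $\int\langle gx,Agx\rangle\pi(dg)$ over $A\succeq0$ with $\|A\|_F\le1$. Invariance of $\pi$ under inversion gives $\nabla\Theta=4\Sigma(x)x$. Hence
$$|\nabla\Theta|^2\le16\|\Sigma(x)\|_{\rm op}\,x^{\mathsf T}\Sigma(x)x\le16\,\Theta^{3/2}.$$
By (E5) and (E4), $\mathrm{Var}\,\Theta\le C(\mathbb E\Theta)^{3/2}$.

On $\mathcal A_d$, (3) reads $F_2=B_2(\Theta-d)/(d(d-1))$. It follows that
$$\mathbb E\Theta\le Cd^{2-\alpha}\le CD_2,\tag{13}$$
and that $\|X\|^2\le CD_2^{-1/2}\le Cd^{-1/2}$.

*Case $k\ge3$.* Put $u_g=\langle x,gx\rangle/d$ and $t_g=\mathbb E_xu_g$. On $\mathcal A_d$ we have $u_g=|x+gx|^2/(2d)-1$. This is a convex function whose gradient has norm at most $4/\sqrt d$ there. By (E5) and (E4), $\|u_g-t_g\|_q\le C_qd^{-1/2}$, uniformly in $g$.

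The derivative bound in (E2) gives
$$|Q_k(u_g)-Q_k(t_g)|\le C\big(d^{-1}+t_g^2+(u_g-t_g)^2\big)|u_g-t_g|.$$
Also, $\int t_g^2\,\pi(dg)\le\mathbb E\Theta/d^2\le Cd^{-\alpha}$ by (13). Using (3) and Minkowski's inequality, we get
$$\sqrt{\mathrm{Var}\,F_k}\le B_k\int\|Q_k(u_g)-Q_k(t_g)\|\,\pi(dg)\le CB_kd^{-\alpha-1/2}\le CD_kd^{-1/2}.\qquad∎$$

### C.2 A single degree

**Lemma 3.** *For fixed $k>\ell$, the matrix $\mathbf K_k=(\langle Y_k(z_i),Y_k(z_j)\rangle/D_k)_{i,j\le m}$ satisfies $\|\mathbf K_k-I\|_{\rm op}=o_{\mathbb P}(1)$.*

*Proof.* Let $A=\pm(\mathbf K_k-I)$. Lemma 2 gives $\max_i|A_{ii}|=o_{\mathbb P}(1)$, so we may assume $m\ge2$. Let $A^{(i)}$ be the minor obtained by deleting row and column $i$. Let $v_i$ be column $i$ without its diagonal entry.

Put $T=md^{\delta/3}$. Define $t>\lambda_{\max}(A)$ and $t_i>\lambda_{\max}(A^{(i)})$ by
$$\mathrm{tr}\,(t-A)^{-1}=T,\qquad \mathrm{tr}\,(t_i-A^{(i)})^{-1}=T.$$
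Eigenvalue interlacing gives $t_i\le t$.

Some diagonal entry of $(t-A)^{-1}$ is at least $T/m$. For that index $i$, the Schur complement formula gives
$$t-A_{ii}-v_i^{\mathsf T}(t-A^{(i)})^{-1}v_i\le m/T.$$
Therefore
$$\lambda_{\max}(A)\le d^{-\delta/3}+\max_iA_{ii}+\max_is_i,\qquad s_i:=v_i^{\mathsf T}(t_i-A^{(i)})^{-1}v_i.\tag{14}$$

Neither $t_i$ nor $A^{(i)}$ depends on $z_i$. Given the other points, $s_i$ is thus a nonnegative polynomial in $z_i$ of degree at most $2k$. Orthonormality of $Y_k$ gives $\mathbb E_{z_i}v_iv_i^{\mathsf T}=\mathbf K_k^{(i)}/D_k$, and hence
$$\mathbb E_{z_i}s_i\le T\|\mathbf K_k\|_{\rm op}/D_k.$$
By (E4) and Markov's inequality, $\mathbb P(s_i>d^{\delta/3}\mathbb E_{z_i}s_i)\le C_qd^{-q\delta/3}$ for every $q$. Take a union bound over $i$, and use $m/D_k\le Cd^{-\delta}$. This gives $\max_is_i\le Cd^{-\delta/3}\|\mathbf K_k\|_{\rm op}$ w.h.p.

Applying (14) with both signs, we obtain, w.h.p.,
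$$\|\mathbf K_k-I\|_{\rm op}\le o_{\mathbb P}(1)+Cd^{-\delta/3}\big(1+\|\mathbf K_k-I\|_{\rm op}\big).$$
The claim follows. ∎

### C.3 Proof of Proposition 1

(a) On the hypercube, take $L\ge\deg\sigma$; the matrix then vanishes. On the sphere, take $L\ge2\ell+1$ and put $\rho_L=\sum_{k>L}\beta_k$. By (4) and $\kappa\asymp d^{-\alpha}$,
$$H_{>L}(x,x)\le C_0\rho_L\big(1+F_2(x)/D_2\big),$$
with $C_0$ independent of $L$. By Lemma 2, the diagonal part of $\mathbf H_{>L}^{(M)}$ has expected norm at most $2C_0\rho_L+o(M/m)$. By (E2), we can fix $L$ so that $2C_0\rho_L\le\epsilon$ for all large $d$.

For the off-diagonal part, (5) gives
$$\mathbb EH_{>L}(z_1,z_2)^2=\sum_{k>L}\nu_k^4D_k\le Cd^{\alpha-2\ell-2}.$$
Its expected Frobenius norm is therefore at most $CMd^{\alpha/2-\ell-1}=o(M/m)$.

(b) Fix $\epsilon>0$ and take $L$ from part (a). Since $\sum_{k>\ell}\nu_k^2D_k=1$,
$$\mathbf H-I=\sum_{k=\ell+1}^L\nu_k^2D_k(\mathbf K_k-I)+\mathbf H_{>L}^{(m)}-\mathbb E[H_{>L}(z_1,z_1)]\,I.$$
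The sum is $o_{\mathbb P}(1)$ by Lemma 3. Each of the other two terms has expected norm at most $\epsilon+o(1)$. Let $\epsilon\to0$. ∎

## Appendix D. Empirical norms and residuals

### D.1 Proof of Proposition 2

Each $h\in\mathcal S$ can be written as $\theta^{\mathsf T}\psi+\sum_ia_i\mathsf P_{>\ell}\phi(\cdot,z_i)$. For $L\ge\ell$,
$$\|h\|^2=|\theta|^2+a^{\mathsf T}\mathbf Ha,\qquad \|\mathsf P_{>L}h\|^2=a^{\mathsf T}\mathbf H_{>L}^{(m)}a.$$
Fix $\epsilon>0$. By Proposition 1 and Markov's inequality, there is a fixed $L$ with the following property. For large $d$, with probability at least $1-\epsilon$,
$$\|\mathsf P_{>L}h\|^2\le\epsilon\|h\|^2\qquad\text{for all }h\in\mathcal S.$$
Condition on points $z_1,\dots,z_m$ for which this holds.

Let $h\in\mathcal S$ have norm one, and put $p=\mathsf P_{\le L}h$. According to whether $|p|$ or $|h-p|$ is larger, we have the pointwise bound
$$(h^2-T^2)_+\le4p^2\mathbf 1_{|p|>T/2}+4(h-p)^2\le16p^4/T^2+4(h-p)^2.$$
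By (E4), we can choose $T=T(L,\epsilon)$ so that $\mathbb E(h^2-T^2)_+\le5\epsilon$ for all such $h$.

The function $\chi(s)=\min(s^2,T^2)$ is $2T$-Lipschitz and vanishes at $0$. Apply (E6), and then Cauchy–Schwarz in an orthonormal basis of $\mathcal S$. This gives
$$\Delta:=\sup_{h\in\mathcal S,\ \|h\|=1}\Big|\frac1M\sum_j\chi(h(z'_j))-\mathbb E\chi(h)\Big|,\qquad \mathbb E\Delta\le8T\sqrt{\frac{D+m}{M}}\to0 .$$
For every $h\in\mathcal S$ of norm one,
$$1-5\epsilon-\Delta\le\|h\|_{(M)}^2\le1+\Delta+\frac1M\sum_j\big(h(z_j')^2-T^2\big)_+ .$$
The left inequality proves (a), since $\epsilon$ is arbitrary. If $h$ is independent of the second sample, the last average has conditional mean at most $5\epsilon$. This proves (b).

For (c), if $\ell=0$ then $\Psi^{\mathsf T}\Psi=m$. Otherwise $D=o(m)$. We then repeat the argument with $\mathcal P$ in place of $\mathcal S$, the points $z_i$ in place of the $z_j'$, and $L=\ell$. ∎

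### D.2 Proof of Proposition 3

By (E4), $\|f_>\|_{2+\eta}\le C$. Put $T=(n/k_d)^{1/4}$, and split $f_>=f'+f''$ with $f'=f_>\mathbf 1_{|f_>|\le T}$. Then $\|f''\|^2\le CT^{-\eta}\to0$.

Let $e(x)$ list an orthonormal basis of $\mathcal T$, and put
$$\zeta=\frac1n\sum_i(f'(x_i)+\varepsilon_i)\,e(x_i).$$
Given $\mathcal T$, the mean of $\zeta$ has norm $\|\mathsf P_{\mathcal T}f'\|\le\|\mathsf P_{\mathcal T}f_>\|+\|f''\|=o_{\mathbb P}(1)$. Its total variance is at most $(T^2+\tau^2)k_d/n\to0$. Hence $|\zeta|=o_{\mathbb P}(1)$.

For $h\in\mathcal T$, w.h.p. we have
$$\Big|\frac1n\sum_i(f'(x_i)+\varepsilon_i)h(x_i)\Big|\le|\zeta|\,\|h\|\le\sqrt2\,|\zeta|\,\|h\|_{(n)}.$$
Therefore $\|\Pi r\|_{(n)}\le\sqrt2|\zeta|+\|f''\|_{(n)}=o_{\mathbb P}(1)$. ∎

## Appendix E. Technical background

**(E1) Reproducing kernels** [AH12, OD14]. For fixed $k$, $B_k\asymp d^k$, and $B_1=d$. On the sphere, $B_k$ is nondecreasing in $k$. The reproducing kernel of $V_k$ is $B_kQ_k(\langle x,z\rangle/d)$, where $Q_k$ is the Gegenbauer or Krawtchouk polynomial normalized by $Q_k(1)=1$. On both spaces,
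$$Q_1(u)=u,\qquad Q_2(u)=\frac{du^2-1}{d-1}.$$
The polynomials $q_k(t)=\sqrt{B_k}\,Q_k(t/\sqrt d)$ form an orthonormal basis for the law of $t=\langle x,z\rangle/\sqrt d$. Thus, for each $z$, the following expansion holds in $L^2$:
$$\sigma(\langle\cdot,z\rangle/\sqrt d)=\sum_k\xi_kB_kQ_k(\langle\cdot,z\rangle/d),\qquad \xi_k\sqrt{B_k}=\mathbb E[\sigma(t)q_k(t)].$$

**(E2) The Gaussian limit.** The moments of $t$ converge to those of $G$. By Gram–Schmidt, the coefficients of $q_k$ converge to those of $\mathrm{He}_k/\sqrt{k!}$. Hence, for fixed $k\ge3$ and $|u|\le1$,
$$|Q_k'(u)|\le C\big(d^{-(k-1)/2}+|u|^{k-1}\big)\le C(d^{-1}+u^2).$$
Under Assumption 1(a), we also have, for fixed $k$ and $L$,
$$\xi_k^2B_k\to\frac{\mu_k^2}{k!},\qquad \sum_{k>L}\xi_k^2B_k\to\sum_{k>L}\frac{\mu_k^2}{k!}.$$
By Parseval's identity, it suffices to pass to the limit in $\mathbb E[\sigma(t)q_k(t)]$ and $\mathbb E\sigma(t)^2$. For polynomial $\sigma$, convergence of moments is enough. On the sphere, the density of $t$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. It converges pointwise to the Gaussian density and is bounded by $Ce^{-t^2/2}$, so dominated convergence applies.

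**(E3) Laplace's formula** [AH12, Chapter 2]. On the sphere, $Q_k(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,s)^k$, where $s$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base of the power has modulus at most one. Hence
$$|Q_k(u)|\le u^2+\frac1{d-1}\qquad\text{for all }k\ge2,\ |u|\le1.$$

**(E4) Hypercontractivity** [Bon70, Bec92]. For $q\ge1$, every polynomial $p$ of degree at most $k$ on $\mathcal A_d$ satisfies $\|p\|_q\le C_{k,q}\|p\|_1$, with $C_{k,q}$ independent of $d$. The usual statement has $\|p\|_2$ on the right; this form follows by Hölder's inequality.

**(E5) Convex Poincaré inequality.** If $F:\mathbb R^d\to\mathbb R$ is smooth and convex, and $x$ is uniform on $\mathcal A_d$, then
$$\mathrm{Var}\,F(x)\le2\,\mathbb E|\nabla F(x)|^2.$$
On the sphere this follows from the spectral gap, without convexity. On the hypercube it follows from the Efron–Stein inequality [BLM13, Chapter 3].

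**(E6) Symmetrization and contraction** [LT91, Lemma 6.3 and Theorem 4.12]. Let $\chi$ be $K$-Lipschitz with $\chi(0)=0$. For i.i.d. points $z_j$, independent uniform signs $s_j$, and a separable class of integrable functions $h$,
$$\mathbb E\sup_h\Big|\frac1M\sum_{j\le M}\chi(h(z_j))-\mathbb E\chi(h)\Big|\le4K\,\mathbb E\sup_h\Big|\frac1M\sum_{j\le M}s_jh(z_j)\Big|.$$

## References

- [AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- [Bec92] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89, 1992.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
- [BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
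- [DLM24] L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- [EK10] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- [HLM24] H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
- [KM15] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580.
- [KRM25] C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
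- [MMM21] S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. COLT 2021; arXiv:2102.13219.
- [MMM22] S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.
- [MR22] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- [Oli16] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
- [SV13] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
- [WZ23] Z. Wang and Y. Zhu. Overparameterized random feature regression with nearly orthogonal data. arXiv:2211.06077.
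- [Yas14] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.
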